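# Reduced Error Pruning of branching programs loses exactly a factor of two per merge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reduced Error Pruning is easy for decision trees and hard to approximate for branching programs. The two models differ only in that paths may merge, and we ask what each merge costs. We give a polynomial time algorithm with approximation ratio $2^d$, where $d$ is the largest number of merge nodes on a path. It handles any number of classes, and a penalty on the size of the pruning can be added without being multiplied by the ratio. We then reduce Vertex Cover to pruning in such a way that $d$ merge nodes raise the optimum to the power $d$. With the recently announced factor-two hardness of Vertex Cover, it follows that the ratio $2^d$ is optimal for every fixed $d\geq 1$, unless $\mathrm{P}=\mathrm{NP}$. This holds for $\mu$-branching programs with only $d$ merge nodes in all, and even if each node may be split into a bounded number of copies before pruning.

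*Keywords:* Branching program; Reduced Error Pruning; Approximation algorithms; Inapproximability

## 1. Introduction and definitions

A *Branching Program* (BP) over $n$ Boolean variables is a directed acyclic graph with a single source, its *root*. Each internal node tests a variable and has two outgoing arcs, one for each value. Each *leaf* carries a class from a finite set. An observation, that is, an assignment to the variables, determines a path from the root to a leaf and receives the class of that leaf. An *example* $e$ is an observation together with its true class $y(e)$. With two classes, examples of class 1 are *positive* and examples of class 0 are *negative*. We write $|P|$ for the number of internal nodes of a BP $P$.

A *pruning* of $P$ is obtained by *marking* some internal nodes with classes, turning them into leaves, and removing what has become unreachable. An example thus stops at the first marked node on its path, if there is one. The new classes may be chosen freely; majority classes are always a best choice. Reduced Error Pruning, due to Quinlan [14], looks for the pruning that does best on a hold-out sample. For Decision Trees (DTs) one bottom-up pass finds it, and the same is true when a size penalty is added to the error [2].

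Mansour and McAllester [11] showed that boosting gives much better size guarantees with BPs than with DTs. This led to the following problem, which we state in the form studied by Nock, Elomaa and Kääriäinen [12].

- *Name*: Minimal Branching Program Reduced Error Pruning (MBPREP);
- *Instance*: a BP $P$ and a sample $E$ whose examples have nonnegative rational weights $w(e)$ summing to 1;
- *Feasible solutions*: the prunings $Q$ of $P$;
- *Cost function*: the total weight $\varepsilon(Q)$ of the examples that $Q$ misclassifies.

We denote the optimum by $\varepsilon^*$. Elomaa and Kääriäinen [5] proved that the problem is APX-hard. Nock et al. [12] ruled out the ratio $\log^{1-\delta}n$ for every $\delta>0$, assuming $\mathrm{NP}\not\subseteq\mathrm{TIME}(|I|^{O(\log\log|I|)})$. Their result covers $\mu$-BPs, in which no two nodes test the same variable, and hence read-once BPs. Hardness is also known for two neighboring problems: pruning an ensemble of two trees [7], and choosing the actions of a tree-shaped stopping rule from sample paths [3]. We know of no published approximation algorithm for MBPREP.

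The hard programs of [12] are long chains in which paths separate and meet again at every link. They tell us nothing about programs that are nearly trees. Call an internal node a *merge node* if at least two arcs enter it. Shared leaves are not counted. The *merge depth* of $P$ is the largest number of merge nodes on a root-leaf path, so DTs have merge depth 0. How does the best achievable ratio depend on the merge depth $d$?

We show that it is exactly $2^d$. Section 2 gives the algorithm, whose running time is bounded by a polynomial that does not depend on $d$. Section 3 gives the lower bound. In particular, a single merge node already makes pruning as hard to approximate as Vertex Cover.

The exact lower bound uses the factor-two gap for Vertex Cover. Khot and Regev [10] obtained this gap from the Unique Games Conjecture, and a recent preprint with an accompanying Lean formalization [13] proves it NP-hard. We also prove the lower bound $2^{d-1}-1-\delta$ from the older result of Dinur et al. [4]. The growth rate $\Theta(2^d)$ therefore depends on neither the conjecture nor the preprint.

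One might hope to avoid the loss by undoing merges before pruning. A BP $\tilde P$ is a *splitting* of $P$ if its nodes can be mapped to those of $P$ so as to preserve the root, the tested variables, the classes of leaves, and the 0- and 1-successors. It is an *$L$-splitting* if every internal node of $P$ has at most $L$ preimages, called its *copies*. Thus $P$ is a 1-splitting of itself. Our exact lower bound holds even for algorithms that may return a pruning of any $L$-splitting, for any constant $L$.

## 2. An approximation algorithm for MBPREP

The algorithm rounds a linear program at a random threshold. Threshold rounding of covering problems goes back to Hochbaum [8]. Random thresholds are familiar from prize-collecting problems [15], and our treatment of the part of $P$ above the first merges is inspired by the rounding of submodular costs by Iwata and Nagano [9].

**Theorem 1.** *There is a deterministic polynomial time algorithm which, given an instance of* MBPREP *and a rational $\lambda\geq0$, returns a pruning $P'$ such that*
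$$\varepsilon(P')+\lambda|P'|\;\leq\;2^d\varepsilon(Q)+\lambda|Q|$$
*for every pruning $Q$ of $P$, where $d$ is the merge depth of $P$.*

**Proof.** We may assume that the root is internal. Apart from the root and the merge nodes, every internal node is entered by exactly one arc. The internal nodes therefore fall into disjoint trees, which we call *blocks*. Each block is rooted at the root of $P$ or at a merge node, and can be entered only there. Let $T$ be the block of the root. Write $u\preceq v$ if $u$ and $v$ lie in the same block and $u$ is $v$ or an ancestor of $v$.

The *level* of an internal node $v$ is the largest number of merge nodes on a path from the root to $v$, including $v$. It is constant on each block, equals 0 exactly on $T$, and is at most $d$. It strictly increases whenever a path moves to a new block.

For any node $v$, let $E_v$ be the set of examples whose path in $P$ contains $v$. For $v\in T$, let $m_v$ be the weight of the examples of $E_v$ outside a majority class of $E_v$. Now let $v\notin T$ be an internal node or a leaf, and let $e\in E_v$. From each block other than $T$ that the path of $e$ has left by the time it arrives at $v$, take the last node of the path in that block. These nodes form the set $X(e,v)$.

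The linear program has the following nonnegative variables:

- $t_v$ for $v\in T$, indicating that $v$ becomes a leaf;
- $z_e$ for $e\in E$, indicating that $e$ passes through $T$ and is then misclassified;
- $x_{v,c}$ for an internal node $v\notin T$ and a class $c$, indicating that the first marked node $u\preceq v$ exists and has class $c$;
- $s_v$ for an internal node $v$, indicating that $v$ remains an internal node.

We use the abbreviations
$$p_v=\sum_{u\preceq v}t_u\quad(v\in T),\qquad r(e)=z_e+\sum_{u\in T:\ e\in E_u}t_u,$$
$$a(e,v)=r(e)+\sum_{u\in X(e,v)}x_{u,y(e)}.$$
The program minimizes
$$2^d\Big(\sum_{v\in T}m_vt_v+\sum_{e\in E}w(e)z_e\Big)+\lambda\sum_v s_v$$
subject to four families of constraints:

1. $a(e,v)\geq x_{v,c}$, for internal $v\notin T$, $e\in E_v$ and $c\neq y(e)$;
2. $a(e,v)\geq1$, for each leaf $v$ and each $e\in E_v$ that it misclassifies;
3. $s_v+a(e,v)+a(f,v)\geq1$, for internal $v\notin T$ and $e,f\in E_v$ with $y(e)\neq y(f)$;
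4. $s_v+p_v\geq1$, for $v\in T$.

It has polynomial size, since $d\leq|P|$. Let $\Lambda$ be its optimal value.

**Lemma 2.** *Every pruning $Q$ satisfies $\Lambda\leq2^d\varepsilon(Q)+\lambda|Q|$.*

**Proof.** Fix a marking that defines $Q$, and give each variable the value 0 or 1 according to the meaning listed above. In particular, $t_v=1$ if and only if $v$ is marked and none of its ancestors is. In that case all of $E_v$ stops at $v$, which causes an error of at least $m_v$. These sets $E_v$ are pairwise disjoint and contain no example with $z_e=1$. Hence the objective is at most $2^d\varepsilon(Q)+\lambda|Q|$. Constraint (4) holds because a node $v\in T$ remains internal unless some $u\preceq v$ is marked.

Each $a(e,v)$ is a nonnegative integer, so only the case $a(e,v)=0$ needs attention. Then $r(e)=0$, so $e$ passes through $T$ and $Q$ classifies it correctly. If $e$ stopped in the block of some $u\in X(e,v)$, it would stop with class $y(e)$, and we would have $x_{u,y(e)}=1$. Thus, in $Q$, the example $e$ reaches the root of the block of $v$, or $v$ itself if $v$ is a leaf of $P$.

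This proves (2). If $x_{v,c}=1$, then $e$ receives class $c$, so $c=y(e)$. This proves (1). Finally, suppose that $a(e,v)=a(f,v)=0$ and $y(e)\neq y(f)$. Both examples enter the block of $v$, share the path down to $v$, and receive different classes. No node of that path is marked, so $s_v=1$. This proves (3). □

Now fix an optimal solution of the linear program. For $\theta\in(0,2^{-d}]$, we build a pruning $P_\theta$ in two steps.

First, mark every $v\in T$ such that $p_v\geq\theta$ with a majority class of $E_v$. Put $R=\{e:r(e)<\theta\}$. No example of $R$ meets a marked node of $T$.

Second, visit the nodes outside $T$ in topological order. Let $R_v$ be the set of examples in $R\cap E_v$ that meet no marked node before $v$. If $v$ is internal and all examples of $R_v$ have the same class, mark $v$ with that class, using a fixed default class if $R_v$ is empty.

An example of $R$ can now pass through a node outside $T$ only if an example of another class passes through it too. The next proof adds up the bounds for these two examples, which is where the factor of two comes from.

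**Lemma 3.** *The pruning $P_\theta$ classifies every example of $R$ correctly, and each of its internal nodes $v$ satisfies $s_v>1-2^d\theta$.*

**Proof.** We prove two claims by induction on $\ell\geq1$, for every internal node $v$ of $P$ of level $\ell$ and every $e\in R_v$:

(i) $a(e,v)<2^{\ell-1}\theta$;

(ii) if $v$ is unmarked, then $x_{v,y(e)}<2^{\ell-1}\theta$.

Every $u\in X(e,v)$ is unmarked and has $e\in R_u$. The levels of these nodes are distinct members of $\{1,\ldots,\ell-1\}$. Claim (ii) for the lower levels gives
$$a(e,v)<\theta+\sum_{k=1}^{\ell-1}2^{k-1}\theta=2^{\ell-1}\theta,$$
which is (i). If $v$ is unmarked, then $R_v$ contains an example $f$ with $y(f)\neq y(e)$. Constraint (1) gives $x_{v,y(e)}\leq a(f,v)$, so (ii) follows from (i) applied to $f$.

An example of $R$ that stops at a marked node is classified correctly by construction. If instead it reaches a leaf $v$ of $P$, the same summation over the levels $1,\ldots,d$ gives $a(e,v)<2^d\theta\leq1$. By (2), that leaf has the right class.

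Lastly, let $v$ be internal in $P_\theta$, and hence unmarked. If $v\in T$, then $p_v<\theta$, and (4) gives $s_v>1-\theta\geq1-2^d\theta$. Otherwise $R_v$ contains examples of two classes, and (3) and (i) give $s_v>1-2^d\theta$. □

Draw $\theta$ uniformly from $(0,2^{-d}]$. The cost of $P_\theta$ has three sources.

- A node $v\in T$ is a leaf of $P_\theta$ only if $p_v-t_v<\theta\leq p_v$. This has probability at most $2^dt_v$, and the error at $v$ is then $m_v$.
- By Lemma 3, an example $e$ passes through $T$ and is misclassified only if $r(e)-z_e<\theta\leq r(e)$. This has probability at most $2^dz_e$.
- By Lemma 3, a node $v$ remains internal only if $2^d\theta>1-s_v$. This has probability at most $s_v$.

The expectation of $\varepsilon(P_\theta)+\lambda|P_\theta|$ is therefore at most $\Lambda$.

The pruning $P_\theta$ depends on $\theta$ only through the comparisons $\theta\leq p_v$ and $\theta\leq r(e)$. We obtain all its possible values by trying $\theta=2^{-d}$ and each of the numbers $p_v$ and $r(e)$ that lies in $(0,2^{-d}]$. The best of these prunings has cost at most $\Lambda$, and Theorem 1 follows from Lemma 2. □

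Taking $\lambda=0$ gives the first part of the next corollary. For the second part, take $\lambda>0$ so small that $\lambda|P|$ is less than every positive weight.

**Corollary 4.** MBPREP *is approximable to within $2^d$ on programs of merge depth $d$. Moreover, whenever a BP has a pruning with zero error, a smallest such pruning can be found in polynomial time.*

## 3. A matching hard gap for MBPREP

We reduce from the following problem.

- *Name*: Minimum Vertex Cover (MIN-VERTEX-COVER);
- *Instance*: a simple graph $G=(V,A)$ with $N$ vertices;
- *Feasible solutions*: the sets $C\subseteq V$ that meet every edge;
- *Cost function*: $|C|$.

Let $\tau$ be the optimum, and let $\alpha=N-\tau$ be the size of a largest independent set. Amplifying a gap by composing an instance with itself is a standard idea; see [1] for monotone formulas. The point of the next theorem is that each composition needs only one merge node, and that the gap survives splitting.

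**Theorem 5.** *Given $d\geq1$ and a nonempty graph $G$ without isolated vertices, one can build in time $N^{O(d)}$ a number $w^+>0$ and a two-class instance of* MBPREP *with the following properties. Its program $P$ is a $\mu$-BP with exactly $d$ merge nodes and at most $6N^d$ variables, and*
$$\varepsilon^*=\tau^dw^+.$$
*Moreover, for every $L\geq1$ such that $\kappa=N-L\alpha$ is positive, every pruning of every $L$-splitting of $P$ has error at least $\kappa^dw^+$.*

**Proof.** The program is a chain of *stages* $0,1,\ldots,d$, each shaped like a comb (Fig. 1). Stage $\ell$ has an ordered set $Z_\ell$ of *names*. Each name has two nodes, a *spine node* and a *tooth*, and each node tests a variable of its own. The first spine node of a stage is its *entry*, and the entry of stage 0 is the root. By the entry of stage $d+1$ we mean a final leaf of class 0.

The 1-arc of a spine node leads to its tooth. Its 0-arc leads to the next spine node of the stage or, if there is none, to the next entry. The 1-arc of a tooth leads to the next entry, and its 0-arc leads to a leaf of class 1. The merge nodes are exactly the entries of stages $1,\ldots,d$.

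```
 entry                                     next entry
  (s) --0--> (s) --0--> ... --0--> (s) --0--> (s)
   |1         |1                    |1         ^
   v          v                     v          |
  [t]        [t]        ...        [t]         |
   |1         |1                    |1         |
   +----------+-------- ... --------+----------+
```

*Fig. 1. One stage, with spine nodes (s) and teeth [t]. The 0-arcs of the teeth are not drawn.*

Take $Z_0=V^d$ and $Z_\ell=V^{d-\ell+1}$ for $1\leq\ell\leq d$. Since $N\geq2$, there are at most $3N^d$ names. For $i,j\in V^d$, the observation $o(i,j)$ selects one name in each stage:
$$(i_1,\ldots,i_d)\ \text{ in stage }0,\qquad (j_\ell,i_{\ell+1},\ldots,i_d)\ \text{ in stage }\ell\geq1.$$
It gives the value 1 to both variables of each selected name and 0 to all other variables. Its path visits the $d+1$ selected teeth and ends in the final leaf. The sample has two kinds of examples.

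- For every $i\in V^d$, the observation $o(i,i)$ is a positive example of weight $w^+$.
- Whenever $\{i_\ell,j_\ell\}\in A$ for all $\ell$, the observation $o(i,j)$ is a negative example of weight $N^dw^+$.

The number $w^+$ is chosen so that the weights sum to 1.

**Lemma 6.** *If $C$ is a vertex cover of $G$, then $P$ has a pruning with error $|C|^dw^+$.*

**Proof.** In stage 0, mark with class 0 the teeth whose names lie in $C^d$. In stage $\ell\geq1$, mark every tooth $(v,z)$ with $v\in V$ and $z\in C^{d-\ell}$, using class 0 if $v\in C$ and class 1 otherwise.

Consider an example $o(i,j)$. If $i\in C^d$, it stops in stage 0 with class 0. This misclassifies exactly $|C|^d$ positive examples.

Otherwise let $\ell$ be the largest index with $i_\ell\notin C$. The teeth that the example visits before stage $\ell$ are unmarked, because of the coordinate $i_\ell$, and its tooth in stage $\ell$ is marked. If the example is positive, then $j_\ell=i_\ell\notin C$ and it receives class 1. If it is negative, then $j_\ell$ is a neighbor of $i_\ell\notin C$, so $j_\ell\in C$ and it receives class 0. □

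The converse is a cut-and-paste argument of the kind used for finite automata. We show that many positive examples remain indistinguishable from negative ones, stage after stage.

**Lemma 7.** *If $\kappa=N-L\alpha>0$, then every pruning $Q$ of an $L$-splitting of $P$ has $\varepsilon(Q)\geq\kappa^dw^+$.*

**Proof.** A negative example weighs $N^dw^+\geq\kappa^dw^+$, so we may assume that $Q$ classifies all negative examples correctly.

Define the *state* of an example after stage $\ell$ as follows. If $\ell<d$ and the example arrives in $Q$ at a copy of the entry of stage $\ell+1$, marked or not, its state is that copy. Otherwise its state is the class that $Q$ gives it. The state after stage 0 depends only on the name selected in stage 0. The state after stage $\ell\geq1$ depends only on the preceding state and the name selected in stage $\ell$.

For $z\in V^{d-\ell}$, say that $o(i,j)$ has *tail* $z$ if $(i_{\ell+1},\ldots,i_d)=z$. Let $S_\ell(z)$ consist of the class 0 and the states after stage $\ell$ of all negative examples with tail $z$. By our assumption, $S_\ell(z)$ does not contain the class 1. A positive example with tail $z$ is *hidden at stage $\ell$* if its state after that stage lies in $S_\ell(z)$.

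We claim that, for all $0\leq\ell\leq d$ and $z\in V^{d-\ell}$, at least $\kappa^\ell$ positive examples with tail $z$ are hidden at stage $\ell$.

For $\ell=0$, there is a negative example $o(z,j)$ because $G$ has no isolated vertex. It selects the same name in stage 0 as $o(z,z)$, which is therefore hidden.

Let $\ell\geq1$ and fix $z\in V^{d-\ell}$. For each copy $\sigma$ of the entry of stage $\ell$, put
$$V_\sigma=\{v\in V:\sigma\in S_{\ell-1}(v,z)\},$$
and let $I_\sigma$ be the set of vertices of $V_\sigma$ that have no neighbor in $V_\sigma$. Each $I_\sigma$ is independent, and there are at most $L$ copies. Hence at least $N-L\alpha=\kappa$ vertices lie in no $I_\sigma$.

Let $v$ be such a vertex, and let $e$ be a positive example with tail $(v,z)$ that is hidden at stage $\ell-1$. By induction there are at least $\kappa\cdot\kappa^{\ell-1}$ such examples in all. It suffices to show that $e$ is hidden at stage $\ell$.

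This is clear if the state of $e$ after stage $\ell-1$ is the class 0. Otherwise that state is a copy $\sigma$, and $v\in V_\sigma\setminus I_\sigma$. So $v$ has a neighbor $u\in V_\sigma$, and some negative example $o(i,j)$ with tail $(u,z)$ has state $\sigma$ after stage $\ell-1$.

In that example, replace $j_\ell$ by $v$. The result is again a negative example with tail $z$, because $i_\ell=u$ is adjacent to $v$. Its names before stage $\ell$ are unchanged, so it still arrives at $\sigma$. Its name in stage $\ell$ is $(v,z)$, which is also the name selected by $e$. The two examples thus have the same state after stage $\ell$, and the claim follows.

For $\ell=d$ the tail is empty and all states are classes. The hidden examples, at least $\kappa^d$ in number, are then positive examples that receive class 0. □

Lemma 6 gives $\varepsilon^*\leq\tau^dw^+$. Lemma 7 with $L=1$ gives the reverse inequality, and with general $L$ it gives the last assertion of Theorem 5. □

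We apply Theorem 5 to the following gap, stated in [13] under the title "Explicit cover gap": for every fixed $\eta>0$, it is NP-hard to distinguish graphs with $\tau<(1/2+\eta)N$ from graphs with $\tau>(1-\eta)N$.

Fix $d$ and $L$, take $\eta<1/L$, and delete the isolated vertices of the graph. (An edgeless graph trivially belongs to the first case.) The deletion preserves $\tau$ and does not increase $\alpha$, so it does not decrease $\kappa=\tau-(L-1)\alpha$. Let $N$ still denote the original number of vertices.

In the first case, $\varepsilon^*<(1/2+\eta)^dN^dw^+$. In the second case, every pruning of an $L$-splitting has error greater than $(1-L\eta)^dN^dw^+$. The quotient of these bounds tends to $2^d$ as $\eta\to0$. This yields the following theorem.

**Theorem 8.** *Fix integers $d,L\geq1$ and any $\delta>0$. Unless $\mathrm{P}=\mathrm{NP}$,* MBPREP *restricted to $\mu$-BPs with $d$ merge nodes is not approximable to within $2^d-\delta$. Indeed, no polynomial time algorithm can always find a pruning of an $L$-splitting of $P$ with error at most $(2^d-\delta)\varepsilon^*$.*

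Some bound on $L$ is necessary. For a fixed $k\geq1$, group the levels of Section 2 into bands $\{0,\ldots,k-1\}$, $\{k,\ldots,2k-1\}$, and so on. Let each copy of a node record the arcs into merge nodes taken after the first node of the current band. There are at most $k-1$ such arcs, so this gives a $(2|P|+1)^{k-1}$-splitting.

On any path of this splitting, only the first node of a band can be a merge node, and the first band starts at the root. Its merge depth is thus at most $\lfloor d/k\rfloor$. Any pruning of $P$ can be imitated by marking all copies of its marked nodes, so Theorem 1 finds a pruning of the splitting with error at most $2^{\lfloor d/k\rfloor}\varepsilon^*$. We do not know whether this trade-off is optimal.

We next give the lower bound that is independent of [10,13]. Dinur et al. [4] proved that, for all fixed $k\geq3$ and $\delta>0$, minimum vertex cover in $k$-uniform hypergraphs is NP-hard to approximate to within $k-1-\delta$.

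**Theorem 9.** *For every fixed $d\geq3$, minimum vertex cover in $2^{d-1}$-uniform hypergraphs reduces to* MBPREP *on $\mu$-BPs with $d$ merge nodes, with the same optimum up to a known scaling factor. Hence the latter problem is NP-hard to approximate to within $2^{d-1}-1-\delta$, for any $\delta>0$.*

**Proof.** Let $V$ be the vertex set of the hypergraph, which we may assume has an edge. For each hyperedge, take a complete binary tree of height $d-1$ whose leaves are its vertices. We use the chain of combs again, now with $Z_0=Z_1=V$. For $\ell\geq2$, the set $Z_\ell$ consists of the tree nodes at height $\ell-1$. An extra name $*$ is placed last in $Z_d$.

A *route* is a sequence of teeth from increasing stages. An observation can be chosen to visit exactly the teeth of any given route and end in the final leaf of class 0. If the route is nonempty, another observation visits the same teeth and leaves the last one for a leaf of class 1.

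For $v\in V$ and $c\in\{0,1\}$, let the route $\rho_c(v)$ consist of the tooth $v$ of stage $c$ alone. For a tree node $q$ with children $q_0,q_1$, let $\rho_c(q)$ be $\rho_c(q_c)$ followed by the tooth $q$. The sample contains the following examples, each chosen so that $P$ classifies it correctly:

- for each $v\in V$, a *light* positive example with route $\rho_0(v)$;
- for each $v\in V$, a negative example that visits the teeth $v$ of stages 0 and 1;
- for each vertex or tree node $q$ and each class $c$, an example of class $c$ with route $\rho_c(q)$;
- two *guards*, a negative one with the empty route and a positive one with route $(*)$.

In addition, for each tree root $q$ there is a positive *test* example with route $\rho_1(q)$ that ends in the final leaf, so that $P$ misclassifies it. Light examples have weight $w^+$ and all others have weight $(|V|+1)w^+$, where $w^+$ normalizes the sum.

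Let $C$ be a vertex cover. Call a vertex *covered* if it lies in $C$, and an inner tree node covered if one of its children is. For $v\in C$ and $c\in\{0,1\}$, mark the tooth $v$ of stage $c$ with class $c$. For each covered inner node $q$, choose a covered child $q_b$ and mark the tooth $q$ with class $1-b$.

If $q$ is uncovered, then $\rho_c(q)$ has no marked tooth. If $q$ is covered, then $\rho_c(q)$ has a marked tooth, and the first one has class $c$. This is clear for vertices, and for inner nodes it follows by induction when $q_c$ is covered. When $q_c$ is uncovered, the chosen child is $q_{1-c}$, so the first marked tooth is $q$ and its class is $c$. All tree roots are covered. It follows that the only errors are the $|C|$ light examples of $C$.

Conversely, consider an optimal pruning. Its error is at most $|V|w^+$, so it errs only on light examples. No spine node is marked, since both guards would stop at the first such node. Let $C$ be the set of vertices whose tooth in stage 0 is marked. These teeth receive negative examples, so they have class 0, and the error is at least $|C|w^+$.

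Suppose that $C$ misses a hyperedge. We show by induction on height that, for every node $q$ of its tree, neither $\rho_0(q)$ nor $\rho_1(q)$ has a marked tooth. For a vertex $v$, the tooth in stage 0 is unmarked. The tooth $v$ of stage 1 then receives non-light examples of both classes, so it is unmarked too. For an inner node $q$, the examples with routes $\rho_0(q)$ and $\rho_1(q)$ both reach the tooth $q$, which must therefore be unmarked. The test example of the hyperedge is then misclassified, a contradiction. Hence $C$ is a vertex cover. □

For fixed $d$, the weights in both reductions are polynomially bounded integer multiples of $w^+$. Repeating examples therefore extends Theorems 8 and 9 to unweighted samples.

Finally, letting $d$ grow strengthens the result of [12] under its own hypothesis. Håstad [6] showed that estimating $\tau$ to within any fixed factor below $7/6$ is NP-hard. By Theorem 5, a pruning algorithm with ratio $\log^cn$ estimates $\tau$ to within $(\log n)^{c/d}$. Take $d=\lceil b\log\log N\rceil$, with logarithms to base 2. The instance has size $N^{O(\log\log N)}$, and $\log n\leq\log^2N$ for large $N$. The estimate is then within $2^{2c/b}$, which is less than $7/6$ for a large enough constant $b$.

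**Corollary 10.** *If $\mathrm{NP}\not\subseteq\mathrm{TIME}(|I|^{O(\log\log|I|)})$, then no polynomial time algorithm for* MBPREP *has ratio $\log^cn$ for any constant $c$, even on read-once and $\mu$-branching programs.*
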